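# Sparsity from the Catapult Phase Is a Ridge Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU nets trained with super-critical learning rates pass through a loss spike, emerge with sparse activations, and often generalize well. Meltzer, Chen and Liu conjectured that the sparsity is responsible for the good generalization. They also asked for a proof that such nets can converge once the learning rate exceeds twice the linear stability threshold. We answer both questions for wide two-layer nets on high-dimensional data, with all weights trained by gradient descent at a constant learning rate. First, we prove that the catapult phase extends to any prescribed multiple of the threshold and ends at a sparse global minimum. Second, for isotropic inputs, with the output weights and biases initialized at zero, we determine the trained predictor. On test points it equals ridge regression, with a penalty that is an explicit function of the final sparsity alone. For noisy linear targets, it follows that the catapult can improve the test error exactly when the noise-to-signal ratio exceeds $1-2/\pi$. In that case a suitable super-critical learning rate makes the interpolating net Bayes optimal, and no sub-critical one does.

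## 1 Introduction

A wide neural net trained with a small learning rate $\eta$ behaves like a linear model governed by its neural tangent kernel (NTK) $H$ (Jacot et al., 2018). This lazy phase ends at $\eta\lambda_{\max}(H_0)=2$. Lewkowycz et al. (2020) found that training can still succeed at larger, super-critical learning rates. In this catapult phase the loss grows to the order of the width, the kernel changes, and the loss then falls to zero. For ReLU nets they observed this up to $\eta\lambda_{\max}(H_0)\approx12$, often with a better test error than in the lazy phase.

Meltzer, Chen and Liu (2023) proved the existence of the catapult phase in several models by showing that the weight norm decreases. Their method stops at $\eta\lambda_{\max}(H_0)=4$, and for ReLU nets it treats a single data-point. Beyond this value they observed that the weight norm can grow, the activations become sparse, and the net still generalizes. They left two questions:

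1. Can one prove that ReLU nets converge for $4\le\eta\lambda_{\max}(H_0)\lesssim12$?
2. Why do the resulting nets generalize well? They conjectured that the cause is the sparsity.

We study these questions when the number of data-points is large and at most proportional to the input dimension. We show that the neurons then go through the catapult in unison, following a two-dimensional map in which the bias can only decrease. This map converges at every learning rate. We prove that the full net follows it and afterwards fits all of the labels.

We then compute what the net has learned. A negative bias weakens the linear part of the ReLU features more than their non-linear part, and in high dimension the non-linear part acts as a ridge penalty. The learning rate therefore sets the sparsity, and the sparsity sets the penalty. The result is asymptotically exact, so it also tells us when the catapult is harmful.

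**Notations:** Neurons are indexed by $i\le n$ and data-points by $\alpha,\gamma\le D$. For vectors in sample space we write
$$\langle p,q\rangle=\frac1D\sum_\alpha p_\alpha q_\alpha,\quad \|q\|^2=\langle q,q\rangle,\quad \bar q=\langle q,\mathbf 1\rangle,\quad q^\perp=q-\bar q\mathbf 1,\quad [q]^2=\bar q^2+\frac{\|q\|^2}{D}.$$
Scalar functions and shifts act on these vectors entrywise. The average over neurons is $\mathrm{Av}_i$, and $\|a\|_n^2=\mathrm{Av}_i|a_i|^2$, where $|a_i|$ is the Euclidean norm.

The standard normal density and distribution function are $\varphi$ and $\Phi$. With $\sigma(s)=\max(s,0)$ and $g\sim\mathcal N(0,1)$ we set
$$m(b)=\mathbb E\,\sigma(g+b)=\varphi(b)+b\Phi(b),\qquad m'=\Phi.$$

All limits are taken as $D\to\infty$, and w.h.p. means with probability tending to one. We write $\ell=\log D$. Both $X\prec Y$ and $X=O_\prec(Y)$ mean $|X|\le D^{o(1)}Y$, uniformly in all indices. The letters $C$ and $\kappa$ denote large and small positive constants that do not depend on $D$. The subscript $t$ is the step of gradient descent.

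## 2 Related works

Besides the two works above, catapult dynamics have been analyzed for the quadratic approximation of a ReLU net (Zhu et al., 2022), for quadratic regression on orthogonal data (Chen et al., 2023), and for SGD in a shallow model (Gess and Heydecker, 2026). Nguyen et al. (2026) prove a catapult at arbitrarily large step sizes for a minimal ReLU classifier. Here we treat the squared loss, many data-points and a full wide net.

The closest idea to our dynamical analysis is the mean model of Ahn et al. (2023). They approximate a three-parameter ReLU net with logistic loss by a two-variable system built from the function $m$. For that system they prove that a large step size produces a negative bias. Our planar map is the squared-loss analogue of their model. We derive it rigorously from a net whose weights are all trained separately, follow that net to zero loss, and find its test predictions.

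The fact that the non-linear part of a high-dimensional kernel acts as a ridge is due to El Karoui (2010), Liang and Rakhlin (2020) and Mei and Montanari (2022). Wang and Bento (2022) optimize the activation function of a random feature model. Yang et al. (2023) study lazy training of nets that are made sparse by their initial biases. In these works the activation or bias is chosen in advance, while in our setting it is produced by the instability of gradient descent.

Sparsity arising during training was reported by Andriushchenko et al. (2022) and Li et al. (2022). Other mechanisms by which large steps help generalization are studied by Li et al. (2019), Ba et al. (2022) and Zhu et al. (2023). In the last two the features align with the target. The mechanism below involves no such alignment.

## 3 Learning rate, sparsity and regularization

### 3.1 Model definitions

**ReLU nets.** We study
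$$z(x)=\frac1{\sqrt n}\sum_{i=1}^n v_i\,\sigma(u_i\cdot x+\beta w_i),\qquad L=\frac1{2D}\sum_{\alpha=1}^D(z(x_\alpha)-y_\alpha)^2,\tag{1}$$
where $x\in\mathbb R^d$ and $\beta>0$ is fixed. The $w_i$ are biases. Equivalently, (1) is the bias-free net of Meltzer et al. applied to the inputs $(x,\beta)$, which have a non-zero mean.

All of $u_i,v_i,w_i$ are trained by full-batch gradient descent with one constant learning rate $\eta$, using any fixed value $\sigma'(0)\in[0,1]$. The NTK is $H_{\alpha\gamma}=D^{-1}\nabla z(x_\alpha)\cdot\nabla z(x_\gamma)$. The *density* $\rho_t$ is the fraction of pairs $(i,\alpha)$ for which neuron $i$ is active on $x_\alpha$. The sparsity is $1-\rho_t$, and initially $\rho_0\approx1/2$.

**Data.** The inputs are unit vectors with Gram matrix $G$. For an arbitrary fixed $K\ge2$ we assume
$$\lambda_{\max}(G)\le K,\qquad |G_{\alpha\gamma}|\le1-1/K\quad(\alpha\ne\gamma),\qquad\|y\|\le K.\tag{2}$$
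The inputs may be deterministic and linearly dependent. The conditions on $G$ hold w.h.p. for uniform points on the sphere when $D/d$ is bounded.

**Initialization.** The $u_i$ are independent $\mathcal N(0,I_d)$ vectors. For the other weights we allow two choices.

- **(S)** Standard: $v_i,w_i\sim\mathcal N(0,1)$ independently, with width $D^2\le n\le D^K$.
- **(Z)** Zero: $v_i=w_i=0$, with width $D^{5/3}\le n\le D^K$. Here the labels must seed the instability, so we also assume $|\bar y|\ge1/K$.

We write $\eta=2\pi c$, where $c$ may depend on $D$ but not on the random weights. Appendix C shows that $\eta\lambda_{\max}(H_0)$ equals $c+o(1)$ under (Z) and $c(1+O(\beta^2))+o(1)$ under (S). Thus $c$ is the usual normalized learning rate.

**The planar map.** Gradient descent on the loss $\frac12A^2m(B)^2$ is the map
$$\mathcal T(A,B)=\big(A(1-\eta m(B)^2),\ B-\eta A^2m(B)\Phi(B)\big).\tag{3}$$
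Appendix A shows that the orbit of any $(A,B)$ with $A\neq0$ converges to a point $(0,\mathcal B(c,A,B))$. We define $b_c$ by $\eta m(b_c)^2=2$. It is negative for $c>2$ and tends to $-\infty$ as $c\to\infty$.

**Ridge regression.** Let $\hat z_\lambda(x)=\hat\mu+\hat k\cdot x$, where $(\hat\mu,\hat k)$ minimizes $\sum_\alpha(y_\alpha-\mu-k\cdot x_\alpha)^2+\lambda|k|^2$. To a density $\rho$ we associate the penalty
$$\Lambda(\rho)=\frac{\operatorname{Var}\,\sigma\big(g+\Phi^{-1}(\rho)\big)}{\rho^2}-1.\tag{4}$$
As $\rho$ falls from $1/2$ to $0$, this increases strictly from $1-2/\pi$ to infinity. At densities $0.5,\ 0.25,\ 0.1,\ 0.01$ it is approximately $0.36,\ 1.03,\ 2.71,\ 20$.

### 3.2 Summary of Results

Table 1 shows the resulting phase diagram, and the precise statements follow.

| Learning rate | Peak loss | Final density $\rho_\infty$ | Equivalent ridge penalty |
|---|---|---|---|
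| $0<c<2$ | $O(1)$ | $1/2$ | $1-2/\pi$ |
| any $c>2$ | $\Theta(n)$ | $\Phi(\mathcal B)<\Phi(b_c)$ | $\Lambda(\rho_\infty)$ |
| tuned $c>2$ | $\Theta(n)$ | any value in $(0,1/2)$ | any value above $1-2/\pi$ |

*Table 1: Limiting behavior in the setting of Theorem 2. The training loss converges to zero in every row.*

**Theorem 1 (convergence and sparsity).** *For any $2<c_1<c_2$ there is $\beta_0>0$ with the following property. Assume (2) and $c\in[c_1,c_2]$. Use either (Z) with any $\beta>0$, or (S) with $0<\beta\le\beta_0$. Then w.h.p.:*

*(a) The loss grows to order $n$ within $O(\log n)$ steps.*

*(b) The weights converge, the loss converges to zero, and $\eta\lambda_{\max}(H_\infty)<2$.*

*(c) The final density satisfies $\kappa\le\rho_\infty<\Phi(b_c)$.*

*(d) Under (Z), $\rho_\infty=\Phi(\mathcal B(c,\hat A_0,0))+o(1)$ for any $\hat A_0=-(1+o(1))\,\beta\bar y\sqrt{2\pi/n}$.*

**Theorem 2 (sparsity is a ridge penalty).** *Draw $D$ training inputs and $D$ test inputs $x_{D+1},\dots,x_{2D}$ independently and uniformly from the unit sphere, with $D/d$ bounded. Let the training labels be arbitrary subject to $\|y\|\le K$ and $|\bar y|\ge1/K$. Use (Z) with $D^{5/3}\le n\le D^{2-1/K}$. Let $c$ stay in a compact subset of $(0,2)$ or of $(2,\infty)$. Then w.h.p. the net converges to an interpolator $z_\infty$, and*
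$$\frac1D\sum_{\alpha=D+1}^{2D}\big(z_\infty(x_\alpha)-\hat z_{\Lambda(\rho_\infty)}(x_\alpha)\big)^2\to0$$
*in probability. For $c<2$ we have $\rho_\infty\to1/2$.*

**Corollary 3 (when the catapult helps).** *In Theorem 2, let $D/d$ have a positive limit. Let the labels be $\mu_*+k_*\cdot x_\alpha$ plus independent $\mathcal N(0,s^2)$ noise, where $\mu_*\ne0$ and $k_*\sim\mathcal N(0,r^2I_d)$. Let $\mathcal E$ be the mean of $(z_\infty(x)-\mu_*-k_*\cdot x)^2$ over the test inputs. All fixed $c<2$ give the same limit $\mathcal E_{\rm lazy}$.*

*(a) If $s^2/r^2>1-2/\pi$, there is a deterministic sequence $c_D$ in a compact subset of $(2,\infty)$ for which $\mathcal E$ converges in probability to the Bayes error. This limit is strictly smaller than $\mathcal E_{\rm lazy}$.*

*(b) If $s^2/r^2\le1-2/\pi$, every fixed $c>2$ has $\mathcal E\ge\mathcal E_{\rm lazy}+\kappa$ w.h.p.*

We add three comments on these results.

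- Theorem 1 with (S) and $[c_1,c_2]=[3,13]$ covers the range $4\le\eta\lambda_{\max}(H_0)\le12$ in the architecture and initialization of Meltzer et al. It applies to high-dimensional inputs with a small common mean. Part (c) gives a density below about $0.40$ at $c=4$ and $0.27$ at $c=12$, and the bound tends to zero as $c$ grows.

- Theorem 2 is a precise form of their sparsity conjecture. The learning rate, the width and the bias scale affect the test predictions only through $\rho_\infty$. There is no weight decay or early stopping, and the net fits the noisy labels exactly.

- The results are asymptotic. Our constants, including $\beta_0$ and the required size of $D$, deteriorate quickly as $c_2$ grows. We therefore do not explain the particular value 12 seen on datasets of fixed size. Theorem 2 is proved only for (Z) and the stated range of widths.

### 3.3 Sketch of a Proof

In high dimension the NTK has one eigenvalue of order one, whose eigenvector is nearly constant over the data. The other eigenvalues are of order $1/D$. Only the mean residual can therefore become unstable.

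Every neuron sees nearly the same Gaussian histogram of pre-activations. A large mean residual thus moves all output weights by almost the same amount, and then does the same to all biases. The rescaled mean output weight $A$ and the mean bias $B$ follow (3). The update of $B$ in (3) is proportional to $-A^2$, so the bias falls as $A$ oscillates, until the oscillation is stable.

It remains to fit the other $D-1$ modes. This is delicate because their eigenvalues are small, the outputs have just been of order $\sqrt n$, and the learning rate is still large. We show that the catapult leaves only a small residual in these modes. We then bound the effect of activations changing sign, uniformly over the rest of training.

Under (Z) with $n\ll D^2$, what the catapult leaves behind is negligible even compared with the labels. Its only lasting effect is the common bias. The rest of training is minimum-norm interpolation with the shifted features, which we identify with ridge regression.

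## 4 Conclusions

We have shown that wide two-layer ReLU nets on high-dimensional data converge far beyond the range reached by weight-norm arguments, and that they do so by becoming sparse. In the setting of Theorem 2, this sparsity accounts for the entire effect of the learning rate on generalization. It supplies a ridge penalty, which helps when the labels are noisy enough and hurts when they are not.

Several questions remain. Under (S) the random initial output weights also enter the final kernel, so we do not expect the test error to depend on the sparsity alone. For inputs with a large mean, and for deeper nets, the neurons need not move in unison and a richer reduced model is required. It would also be interesting to determine how the largest usable learning rate grows with the size of the dataset.

## References

- Ahn, Bubeck, Chewi, Lee, Suarez, Zhang (2023). Learning threshold neurons via the "edge of stability". arXiv:2212.07469.
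- Andriushchenko, Varre, Pillaud-Vivien, Flammarion (2022). SGD with large step sizes learns sparse features. arXiv:2210.05337.
- Ba, Erdogdu, Suzuki, Wang, Wu, Yang (2022). High-dimensional asymptotics of feature learning. NeurIPS.
- Chen, Balasubramanian, Ghosal, Agrawalla (2023). From stability to chaos. arXiv:2310.01687.
- Chen, Dafnis, Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410.
- Dobriban, Wager (2018). High-dimensional asymptotics of prediction. Ann. Statist.
- El Karoui (2010). The spectrum of kernel random matrices. Ann. Statist.
- Gess, Heydecker (2026). Large spikes in stochastic gradient descent. arXiv:2603.10079.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel. NeurIPS.
- Lewkowycz, Bahri, Dyer, Sohl-Dickstein, Gur-Ari (2020). The large learning rate phase of deep learning. arXiv:2003.02218.
- Li, Wei, Ma (2019). Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS.
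- Li, You, Bhojanapalli, et al. (2022). The lazy neuron phenomenon. arXiv:2210.06313.
- Liang, Rakhlin (2020). Just interpolate: kernel "ridgeless" regression can generalize. Ann. Statist.
- Mei, Montanari (2022). The generalization error of random features regression. Comm. Pure Appl. Math.
- Meltzer, Chen, Liu (2023). Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737.
- Nguyen, Yadav, Mody, Schmidt (2026). A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007.
- Oymak, Soltanolkotabi (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML.
- Wang, Bento (2022). Optimal activation functions for the random features regression model. arXiv:2206.01332.
- Yang et al. (2023). Neural networks with sparse activation induced by large bias. arXiv:2301.00327.
- Zhu, Liu, Radhakrishnan, Belkin (2022). Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787.
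- Zhu, Liu, Radhakrishnan, Belkin (2023). Catapults in SGD. arXiv:2306.04815.

## A The Planar Map and the Penalty

This appendix contains the deterministic facts we need. Orbits of (3) obey an analogue of the weight-norm identity of Meltzer et al.:
$$A_{t+1}^2-A_t^2=(B_t-B_{t+1})\,\psi_c(B_t),\qquad\psi_c=\frac m\Phi\,(\eta m^2-2).\tag{5}$$

**Lemma 4.** *Let $(c,A_0,B_0)$ range over a compact set on which $c>0$ and $A_0\ne0$. There are $C,\kappa$ such that every orbit has a limit $(0,\mathcal B)$ with*
$$|A_t|+|B_t-\mathcal B|\le Ce^{-\kappa t},\qquad\kappa\le\eta m(\mathcal B)^2\le2-\kappa.$$
*The function $\mathcal B(c,A_0,B_0)$ is continuous.*

*Proof.* The sequence $B_t$ is non-increasing. Suppose $\eta m(B_t)^2\ge2$ for all $t$. Then $|A_t|\ge|A_0|$ and $B_t\ge b_c$, so $B_t$ drops by at least a fixed amount at every step. This is a contradiction. Hence $\eta m(B_t)^2<2-\kappa$ from some time $s$ on.

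Since $\Phi(b)/m(b)\le C(1+|b|)$, identity (5) gives, for $t\ge s$,
$$B_t-B_{t+1}\le C\kappa^{-1}(1+|B_t|)(A_t^2-A_{t+1}^2).$$
Therefore $1+|B_t|\le(1+|B_s|)e^{CA_s^2/\kappa}$. So $\eta m(B_t)^2$ stays in a compact subset of $(0,2)$, and both coordinates converge geometrically.

The condition at time $s$ is open, so these bounds are locally uniform in $(c,A_0,B_0)$. This gives continuity, and compactness gives uniform constants. ∎

**Lemma 5.** *For each $\theta\in(0,1)$ there is $\delta>0$ such that $\mathcal B(c,A_0,0)\ge-\theta$ whenever $2<c\le2+\delta$ and $0<|A_0|\le\delta$.*

*Proof.* On $[-1,0]$ we have $\psi_c\le\psi_2+C\delta$ and $\psi_2\le0$. On $[-\theta,-\theta/2]$ we have $\psi_2\le-\kappa_\theta<0$.

Suppose $s$ is the first time with $B_s<-\theta$. By (5), $A_t^2\le C\delta$ for $t<s$, so each step of $B$ up to time $s$ has length at most $C\delta$. The steps that start in $[-\theta,-\theta/2]$ then have total length at least $\theta/2-C\delta$. Summing (5) gives $A_s^2\le C\delta-\kappa_\theta(\theta/2-C\delta)$, which is negative for small $\delta$. ∎

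**Monotonicity of $\Lambda$.** Let $m_2=\mathbb E\,\sigma(g+b)^2=\Phi+bm$ and $V=m_2-m^2$. Then $m_2'=2m$ and $V'=2m(1-\Phi)$, so $V>(1-\Phi)m_2$. Also $(\Phi^2-m\varphi)'=\varphi m_2>0$, so $\Phi^2>m\varphi$.

For $b\le0$ it follows that $m_2\varphi-m\Phi=b(m\varphi-\Phi^2)\ge0$. Hence $V\varphi>m\Phi(1-\Phi)$, which says that $(V/\Phi^2)'<0$. Finally, $V/\Phi^2=2-2/\pi$ at $b=0$, and $V/\Phi^2\sim2/(b^2\Phi)\to\infty$ as $b\to-\infty$.

## B Estimates at Initialization

Here we prove bounds on the initial features that hold for all biases at once. Let $g_{i\alpha}=u_{i,0}\cdot x_\alpha$, so the $g_i$ are independent $\mathcal N(0,G)$ vectors. Take $R=C\sqrt\ell$ with $C$ large enough that $m(-R)\le1/D$ and, w.h.p., all $|g_{i\alpha}|,|v_{i,0}|,|w_{i,0}|$ are at most $R$. Since $\|g_i\|$ is a $\sqrt{K/D}$-Lipschitz function of $u_{i,0}$, w.h.p. all $\|g_i\|\le2$.

We use the following form of the Brascamp–Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1(i)). If $g$ is a centered Gaussian vector with unit variances and covariance at most $K\cdot I$, and $P_\alpha\ge0$ are measurable functions, then
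$$\mathbb E\prod_\alpha P_\alpha(g_\alpha)\le\prod_\alpha\big(\mathbb E\,P_\alpha(g_\alpha)^K\big)^{1/K}.$$
Define the seminorms $N_i(q)=\sup_b|\langle q,1_{g_i+b>0}\rangle-\bar q\,\Phi(b)|$.

**Lemma 6.** *W.h.p., for all $q$, all sets $I$ of neurons, all $i$ and $b$, and all $\tau\ge1/D$,*
$$\mathrm{Av}_i\,1_{i\in I}N_i(q)^2\prec\frac{|I|+D}{n}\cdot\frac{\|q\|^2}{D},\tag{6}$$
$$\langle\mathbf 1,1_{|g_i+b|\le\tau}\rangle\prec\tau.\tag{7}$$

*Proof.* Fix $b$ and $q$ with $\|q\|\le1$. The inequality above and Hoeffding's lemma give
$$\mathbb E\exp\big(s\sqrt D\,\langle q,1_{g_i+b>0}-\Phi(b)\rangle\big)\le e^{Ks^2/8}.$$
If $q\ge0$, monotonicity shows that $N_i(q)$ exceeds the maximum over the points $b=\Phi^{-1}(j/D)$ by at most $1/D$. Splitting a general $q$ into positive and negative parts, we get $\mathbb E\,e^{\kappa DN_i(q)^2}\le CD$.

By independence, $\kappa D\sum_{i\in I}N_i(q)^2$ exceeds $s$ with probability at most $(CD)^{|I|}e^{-s}$. Take $s=C'(|I|+D)\ell$. Apply a union bound over all $I$ and over a $1/2$-net of the unit sphere with at most $5^D$ points. The net suffices because $(\sum_IN_i^2)^{1/2}$ is a seminorm. This proves (6).

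The number $Y$ of coordinates of $g_i$ in a fixed interval of length $1/D$ satisfies $\mathbb Ee^Y\le(1+e^K/D)^{D/K}\le C$. Partition $[-R,R]$ into such intervals. W.h.p. $Y\le C\ell$ for all intervals and all $i$, which gives (7). ∎

Using $\sigma(g+b)=\int_{-\infty}^b1_{g+s>0}\,ds$ and $|g_{i\alpha}|\le R$, we obtain
$$|\langle q,\sigma(g_i+b)\rangle-\bar q\,m(b)|\le2RN_i(q)+2|\bar q|/D,\tag{8}$$
$$|\langle q,\sigma(g_i+b)-\sigma(g_i+b')\rangle|\le|b-b'|\,|\bar q|+\min(|b-b'|,2R)\,N_i(q).\tag{9}$$
Directly from the definition of $N_i$,
$$\langle|q|,1_{|g_i+b|\le\tau}\rangle\le2N_i(|q|)+\tau\|q\|.\tag{10}$$

Next let $\mu_k(b)$ be the normalized Hermite coefficients of $\sigma(\cdot+b)$, so that $\mu_0=m$ and $\mu_1=\Phi$. With $G^{\circ k}$ the entrywise power,
$$\Gamma_b(q):=\mathbb E\langle q,\sigma(g_i+b)\rangle^2=D^{-2}\sum_{k\ge0}\mu_k(b)^2\,q^TG^{\circ k}q.\tag{11}$$

**Lemma 7.** *For $|b|\le C_1$ we have $\kappa[q]^2\le\Gamma_b(q)\le C[q]^2$. Fix a set $I$ and numbers $|b_i^*|\le C_1$ for $i\in I$. With probability at least $1-e^{-D}$, for all $q$,*
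$$\Big|\mathrm{Av}_i\,1_{i\in I}\big(\langle q,\sigma(g_i+b_i^*)\rangle^2-\Gamma_{b_i^*}(q)\big)\Big|\le D^{-1/6}[q]^2.\tag{12}$$

*Proof.* Each $G^{\circ k}$ is positive semi-definite. Since $\sum_\gamma G_{\alpha\gamma}^2\le K$, its absolute off-diagonal row sums are at most $K(1-1/K)^{k-2}$ for $k\ge2$. So $G^{\circ k}\succeq I/2$ for $k\ge k_0(K)$. The sum $\sum_{k\ge k_0}\mu_k(b)^2$ is continuous in $b$, and it is positive because $\sigma$ is not a polynomial. Together with the term $k=0$, this gives the lower bound.

The variable $\langle q,\sigma(g_i+b)\rangle$ has mean $\bar qm(b)$ and is $\sqrt{K/D}\,\|q\|$-Lipschitz in $u_{i,0}$. It is therefore sub-Gaussian with norm at most $C[q]$, which gives the upper bound. By Bernstein's inequality, (12) with half the right side fails for a fixed $q$ with probability at most $2e^{-\kappa nD^{-1/3}}\le2e^{-\kappa D^{4/3}}$. A $1/4$-net of $\{[q]=1\}$ with at most $9^D$ points finishes the proof. ∎

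## C Dynamics During the Catapult

In this appendix we follow the net up to time $T=\lfloor\ell^2\rfloor$, for $c\in[c_1,c_2]$. We set $\varepsilon=\beta\le1$ under (S) and $\varepsilon=0$ under (Z).

### C.1 Reduction to the Planar Map

Put $a_i=\beta v_i$, $b_i=\beta w_i$ and $\vartheta_i=(a_i,b_i,\beta u_i)$. The pre-activations of neuron $i$ form the vector $h_i=g_i+b_i+e_i$, where $e_{i\alpha}=(u_i-u_{i,0})\cdot x_\alpha$. The rescaled residual and its mean are
$$f=\frac\beta{\sqrt n}(z-y)=\mathrm{Av}_i\,a_i\sigma(h_i)-\frac{\beta y}{\sqrt n},\qquad F=\bar f.$$
Then $L=n\|f\|^2/2\beta^2$, and gradient descent reads $\vartheta_{t+1}=\vartheta_t-\eta J_t^*f_t$, with
$$(J^*q)_i=\Big(\langle q,\sigma(h_i)\rangle,\ \ a_i\langle q,\sigma'(h_i)\rangle,\ \ \frac{a_i}{\beta D}\sum_\alpha q_\alpha\sigma'(h_{i\alpha})x_\alpha\Big).\tag{13}$$
We call the first component $(Sq)_i$. Adjoints refer to our normalized inner products, and $H=JJ^*$. Assumption (2) gives
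$$\Big|\frac1D\sum_\alpha q_\alpha x_\alpha\Big|\le\sqrt{\tfrac KD}\,\|q\|,\qquad\|e_i\|\le\sqrt{\tfrac KD}\,|u_i-u_{i,0}|,\qquad|e_{i\alpha}|\le|u_i-u_{i,0}|.\tag{14}$$

On the segment from $\vartheta_t$ to $\vartheta_{t+1}$ each $h_{i\alpha}$ is affine. It vanishes at most once or identically, so the chain rule holds almost everywhere. If $\tilde J_t$ is the average of $J$ over this segment, then
$$f_{t+1}=f_t-\eta\tilde J_tJ_t^*f_t.\tag{15}$$

**Lemma 8.** *Fix $M$. Suppose $t\le T$ and $\sum_{k<t}|F_k|\le M$. Then on the segment from $\vartheta_t$ to $\vartheta_{t+1}$,*
$$|a_i|+|b_i|\le CR,\quad\|a\|_n+\|b\|_n\le C,\quad|u_i-u_{i,0}|\prec D^{-1/2},\quad\|f^\perp\|\prec D^{-1/2},\tag{16}$$
$$\big\|J^*q-\bar q\,\big(m(b),\,a\Phi(b),\,0\big)\big\|_n\prec D^{-1/2}\|q\|\quad\text{for all }q.\tag{17}$$
*For large $D$ the constant $C$ depends only on $M$ and $c_2$.*

*Proof.* By induction on $t$ we may assume $\sum_{k<t}\|f_k\|\le M+1$. Let $Q_i=2+|a_i|+|b_i|+\|e_i\|$. Once $D\ge K/\beta^2$, (13) and (14) give $Q_{i,k+1}\le(1+3\eta\|f_k\|)Q_{i,k}$. Hence $Q_{i,t}\le CQ_{i,0}$ and $\|f_t\|\le C$, and the bound on $Q_i$ extends to time $t+1$. This gives the first two bounds in (16), and the third follows from (14).

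In particular $\|e_i\|\prec1/D$ and $\tau:=\max|e_{i\alpha}|\prec D^{-1/2}$. The first component of (17) follows from (8) and (6). For the second, $\sigma'(h_{i\alpha})$ equals $1_{g_{i\alpha}+b_i>0}$ unless $|g_{i\alpha}+b_i|\le\tau$, so (10) and (6) apply. The third is bounded by (14).

Finally, for $\bar q=0$ we have
$$|\langle q,f\rangle|\le\|a\|_n\|Sq\|_n+\beta Kn^{-1/2}\|q\|,\tag{18}$$
so (17) gives the bound on $f^\perp$. ∎

At $t=0$, (17) gives $\lambda_{\max}(H_0)=\mathrm{Av}_i(m(b_i)^2+a_i^2\Phi(b_i)^2)+o(1)=\frac1{2\pi}+O(\varepsilon^2)+o(1)$, as stated in Section 3.1.

We record three consequences that hold under the hypothesis of Lemma 8. First, up to errors $O_\prec(D^{-1/2}\|f_t\|)$ in $\|\cdot\|_n$,
$$a_{i,t+1}=a_{i,t}-\eta F_t\,m(b_{i,t}),\qquad b_{i,t+1}=b_{i,t}-\eta F_t\,a_{i,t}\Phi(b_{i,t}).\tag{19}$$

Second, we insert (17) twice in (15). This gives a scalar $\nu_t$ such that, for any $B^\circ$ in a fixed bounded set,
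$$\begin{aligned}f_{t+1}&=f_t-\eta\nu_tF_t\mathbf 1+O_\prec(D^{-1/2}\|f_t\|),\\ \nu_t&=m(B^\circ)^2+O\big(\|a_t\|_n+\|b_t-B^\circ\|_n+|F_t|\big)+O_\prec(D^{-1/2}).\end{aligned}\tag{20}$$

Third, let $A=\mathrm{Av}_ia_i$, $B=\mathrm{Av}_ib_i$ and $\Sigma=\|a-A\|_n+\|b-B\|_n$. By (19), $\Sigma_{t+1}\le(1+C|F_t|)\Sigma_t+O_\prec(D^{-1/2})$, and w.h.p. $\Sigma_0\le3\varepsilon$. By (17), $F=\mathrm{Av}_ia_im(b_i)+O_\prec(D^{-1/2})$. Averaging (19) now yields
$$\Sigma_t+|F_t-A_tm(B_t)|+|(A_{t+1},B_{t+1})-\mathcal T(A_t,B_t)|\le C\varepsilon+O_\prec(D^{-1/2}).\tag{21}$$
In these formulas, only the $O_\prec$ terms have constants that depend on $\beta$ or $K$.

### C.2 Growth, Peak and Decay

We choose constants in the order $\delta,M,\delta',\beta_0$. Each depends only on $c_1,c_2$ and the earlier ones.

**Growth.** W.h.p. $|F_0|\ge n^{-1/2}/\ell$ and $\|f_0\|\le\ell n^{-1/2}$. Under (Z) this follows from the assumptions on $y$. Under (S), given the hidden weights, $\bar z_0$ is Gaussian with variance $\|S_0\mathbf 1\|_n^2\ge\kappa$, and $\mathbb E\|z_0\|^2\le1$.

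Let $t_1$ be the first time with $|F_t|>\delta$. For small $\delta$ and $\varepsilon\le\delta$, we claim that for $t<t_1$,
$$\|f_t^\perp\|\le\ell^2|F_t|,\qquad|F_{t+1}|\ge\tfrac{c_1}2|F_t|.$$
Suppose the first bound holds up to time $t$ and the second before time $t$. Then $t=O(\ell)$ and $\sum_{k\le t}|F_k|\le C|F_t|\le1$, so Lemma 8 applies with $M=1$. By (19), $\|a_t\|_n+\|b_t\|_n\le C(\varepsilon+|F_t|)$. Now (20) with $B^\circ=0$ gives
$$F_{t+1}=\big(1-c+O(\varepsilon+|F_t|)+O_\prec(D^{-1/2})\big)F_t,\tag{22}$$
and $\|f_{t+1}^\perp\|\le\|f_t^\perp\|+o(|F_t|)$. Since $c-1>c_1/2>1$, both bounds propagate.

Thus $t_1=O(\ell)$ and $L_{t_1}\ge\delta^2n/2\beta^2$, which proves Theorem 1(a). At time $t_1$ we have $|A|+|B|\le C\delta$. If $\varepsilon$ is small compared with $\delta$, then (21) also gives $|A|\ge\delta$.

**Peak.** Apply Lemma 4 to the set where $c\in[c_1,c_2]$, $\delta/2\le|A_0|\le1$ and $|B_0|\le1$. Let $M$ be $3$ plus the supremum of $\sum_t|A_tm(B_t)|$ over these orbits. Put $B^\circ=\mathcal B(c,A_{t_1},B_{t_1})$, so that
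$$\kappa\le\eta m(B^\circ)^2\le2-\kappa.\tag{23}$$
By (21), for small $\varepsilon$ the net follows the orbit of $(A_{t_1},B_{t_1})$ as closely as we wish for any fixed number of steps. During these steps the running sum of $|F_t|$ stays below $M-1$. Hence, given $\delta'>0$ and $\varepsilon$ small enough, there is $t_2=t_1+O(1)$ at which $\|a\|_n+\|b-B^\circ\|_n+|F|\le\delta'$.

**Decay.** Let $\delta'$ be small. While the last quantity is at most $\sqrt{\delta'}$, equations (16), (20) and (23) give
$$|F_{t+1}|\le(1-\kappa/2)|F_t|+O_\prec(1/D).$$
The sum of $|F_t|$ from time $t_2$ on is then at most $C\delta'$. By (19), the condition persists until time $T$. Therefore
$$|F_T|\prec1/D,\qquad\|a_T\|_n+\|b_T-B^\circ\|_n\le C\delta'.\tag{24}$$
Under (Z) we have $\varepsilon=0$, so (24) holds for every $\delta'>0$.

**The limiting bias under (Z).** Let $(\hat A_t,\hat B_t)$ be the orbit of $(\hat A_0,0)$, with $\hat A_0=(1+o(1))F_0/m(0)$ as in Theorem 1(d). Let $r_t$ be its distance from $(A_t,B_t)$. By (22),
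$$F_t=(1-c)^tF_0\,e^{O(|F_t|)+o(1)}\qquad(t\le t_1).$$
Let $t_0$ be the first time with $|F_t|\ge D^{-1/4}$. By (19) and (21), $(A_{t_0},B_{t_0})=((1-c)^{t_0}\hat A_0,0)+o(D^{-1/4})$. The same expansion holds for the orbit, directly from (3). So $r_{t_0}=o(D^{-1/4})$.

The derivative of $\mathcal T$ at the origin has norm $c-1$. For $t_0\le t<t_1$ we therefore have
$$r_{t+1}\le(c-1+C|F_t|+Cr_t)\,r_t+O_\prec(D^{-1/2}).$$
Since $\sum_{t<t_1}|F_t|\le1$, induction gives $r_t\le C(c-1)^{t-t_0}o(D^{-1/4})=o(|F_t|)$. Continuity of $\mathcal B$ now gives
$$B^\circ=\mathcal B(c,\hat A_0,0)+o(1).\tag{25}$$

### C.3 The State After the Catapult

**Lemma 9.** *W.h.p. there are numbers $b_i^*$ such that, with $(S_*q)_i=\langle q,\sigma(g_i+b_i^*)\rangle$,*
$$\|b_T-b^*\|_n\prec D^{-1/2},\qquad\|S_*q\|_n\ge\kappa[q]\ \text{ for all }q,\qquad\|f_T\|\le Cn^{-1/2}+O_\prec(1/D).$$
*Under (Z) the $b_i^*$ are all equal, (12) holds with $I$ the set of all neurons, and $\|a_T\|_n\prec D^{-1/2}$. Under (S),*
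$$\max_\alpha\mathrm{Av}_i\,1\{|g_{i\alpha}+b_i^*|\le D^{-2/5}\}\le2D^{-2/5}.\tag{26}$$

*Proof.* Consider all sequences $(\phi_t)_{t<T}$ in $D^{-1}\mathbb Z$ with $\sum|\phi_t|\le M+1$. There are $e^{O(\ell^3)}$ of them. For each one, run (19) from the true initial values, without error terms and with $\phi_t$ in place of $F_t$. The resulting $a_i^*,b_i^*$ at time $T$ are bounded by $CR$ and are independent of the $g_i$.

Given the $v_{i,0}$ and $w_{i,0}$, each of the following fails with probability at most $e^{-\ell^4}$:

- estimate (12) for $I=\{i:|b_i^*|\le C_1\}$, by Lemma 7;
- estimate (26), by Hoeffding's inequality;
- the bound $\max_\alpha|\mathrm{Av}_i\,a_i^*(\sigma(g_{i\alpha}+b_i^*)-m(b_i^*))|\le\ell^3n^{-1/2}$, by Gaussian concentration.

So w.h.p. all three hold for every sequence. We choose $\phi_t$ by rounding $F_t$. On the region $|a_i|\le CR$, step $t$ of (19) has Lipschitz constant $1+CR|\phi_t|$. The product of these constants is $e^{O(\sqrt\ell)}\prec1$. Hence $\|a_T-a^*\|_n+\|b_T-b^*\|_n\prec D^{-1/2}$.

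For large $C_1$, the set $I$ contains at least half of the neurons by (16), and all of them under (Z). Lemma 7 then gives the lower bound on $S_*$.

By (24), it remains to bound $f_T^\perp$. Under (Z), equations (21), (23) and (24) give $\|a_T\|_n\prec D^{-1/2}$, and the bound follows from (17) and (18). Under (S), take $\bar q=0$ and $\|q\|=1$, and write
$$\mathrm{Av}_i\,a_i(Sq)_i=\mathrm{Av}_i\,a_i^*(S_*q)_i+\mathrm{Av}_i\,(a_i-a_i^*)(Sq)_i+\mathrm{Av}_i\,a_i^*((S-S_*)q)_i.$$
The first term is $\prec n^{-1/2}\le1/D$ by the third event above. The second is $\prec1/D$ by (17). By (9), the third is $\prec\mathrm{Av}_i(|b_i-b_i^*|N_i(q)+\|e_i\|)$, which is $\prec1/D$ by (6). ∎

For (Z) with $c$ in a compact subset of $(0,2)$, we instead set $T=0$ and $B^\circ=b_i^*=0$. Then (16), (23), (24) and Lemma 9 hold directly, so the remaining appendices cover this case too.

## D Convergence After the Catapult

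We now complete the proof of Theorem 1. The outline is the path-length argument of lazy training (Oymak and Soltanolkotabi, 2019). The main work is to control sign changes in the weak norm $[\,\cdot\,]$.

Put $p_t=J_t^*f_t$ and $\omega=D^{-1/2}+\sqrt{D/n}\le2D^{-1/3}$. Lemma 9 gives $\sqrt D\|f_T\|\prec\omega$. We prove by induction that for all $t\ge T$,
$$\|p_t\|_n\ge\kappa[f_t],\qquad\|f_{t+1}\|^2\le\|f_t\|^2-\kappa\|p_t\|_n^2.\tag{27}$$
Assume this at the times $T\le k<t$. All estimates below are uniform in $t$.

**Path length.** By (27), $\|f_k\|-\|f_{k+1}\|\ge\frac12\kappa^2D^{-1/2}\|p_k\|_n$. Summing gives $\|\vartheta_t-\vartheta_T\|_n\prec\omega$. Hence $J_t$ is bounded and $\|p_t\|_n\le C\|f_T\|$. Altogether,
$$\sum_{k=T}^t\big(\|p_k\|_n+[f_k]\big)\le C\sqrt D\,\|f_T\|\prec\omega.\tag{28}$$
In particular $\sum|F_k|\prec\omega$ and $\sum\|f_k\|\prec\sqrt D\omega$.

**Individual neurons.** Fix $i$ and let $\hat a=1+\max_{T\le k\le t+1}|a_{i,k}|$. By (13), (14) and (16), up to time $t+1$ we have $|b_i|\prec\hat a\sqrt D\omega$ and $|u_i-u_{i,0}|\prec\hat a\omega$. Comparing $\sigma(h_i)$ with the constant vector $\sigma(b_i)\mathbf 1$ gives
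$$|\langle f,\sigma(h_i)\rangle|\le|F|\,|b_i|+\|f\|(2+\|e_i\|).$$
Summing over time, $\hat a\prec\sqrt D\omega+\hat a\sqrt D\omega^2$. Since $\sqrt D\omega^2\le4D^{-1/6}$, the last term can be absorbed. Thus up to time $t+1$,
$$|a_i|\prec\sqrt D\omega,\quad|u_i-u_{i,0}|\prec\sqrt D\omega^2,\quad\|e_i\|\prec\omega^2,\quad|b_{i,t+1}-b_{i,t}|\prec\omega^2.\tag{29}$$

**Features.** Consider any point of the segment from $\vartheta_t$ to $\vartheta_{t+1}$. There $\|b-b^*\|_n\prec\omega$, so the neurons with $|b_i-b_i^*|>\sqrt\omega$ form a fraction $\prec\omega$. Apply (9), and use (6) separately on these neurons and on the others. This gives
$$\|(S-S_*)q\|_n\prec\omega|\bar q|+\sqrt{\omega/D}\,\|q\|+\omega^2\|q\|\prec D^{-1/6}[q].\tag{30}$$
With Lemma 9, this proves the first half of (27).

By (8), (24) and (30), the operator norm of $S$ is at most $m(B^\circ)+C\delta'+o(1)$. The other two components of (13) have norm at most $2\|a\|_n\le C\delta'+o(1)$. For small $\delta'$, (23) therefore gives, on the whole segment,
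$$\eta\|J\|_{\rm op}^2\le2-\kappa.\tag{31}$$

**Sign changes.** We claim that on the segment
$$\|(J-J_t)^*q\|_n=o([q]).\tag{32}$$
The first component is covered by (30). In the other two, the change of $a_i$ contributes at most $C\|p_t\|_n\|q\|\prec\omega[q]$.

Let $\chi_{i\alpha}$ indicate that $h_{i\alpha}$ vanishes somewhere on the segment. The change of $\sigma'$ contributes at most $|a_i|\langle|q|,\chi_i\rangle$ to the second component. It contributes at most $C|a_i|D^{-1/2}\|q\chi_i\|\le C|a_i|\langle|q|,\chi_i\rangle$ to the third. So it suffices to show that
$$E:=\mathrm{Av}_i\,a_{i,t}^2\langle|q|,\chi_i\rangle^2=o(\|q\|^2/D).$$

If $\chi_{i\alpha}=1$, then $|g_{i\alpha}+b_{i,t}|\le\zeta_{i\alpha}$, where
$$\zeta_{i\alpha}=|b_{i,t+1}-b_{i,t}|+|e_{i\alpha,t}|+|e_{i\alpha,t+1}|.$$
By (29), $\|\zeta_i\|\prec\omega^2$. Estimate (7) and Chebyshev's inequality give $\langle\mathbf 1,\chi_i\rangle\prec\tau+\omega^4/\tau^2$. Taking $\tau=\omega^{4/3}$ and using Cauchy–Schwarz,
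$$\langle|q|,\chi_i\rangle^2\prec\omega^{4/3}\langle q^2,\chi_i\rangle.\tag{33}$$

Under (Z) we have $\|a_t\|_n\prec\omega$. Hence $E\prec\omega^{10/3}\|q\|^2\prec D^{-10/9}\|q\|^2$, as required.

Under (S) we have $\omega\le2D^{-1/2}$, so $|a_i|\prec1$ and $\zeta_{i\alpha}\prec D^{-1/2}$. Let $I$ be the set of neurons with $|b_{i,t}-b_i^*|>\frac12D^{-2/5}$. Then $|I|/n\prec D^{-1/5}$.

- For $i\notin I$, $\chi_{i\alpha}=1$ implies $|g_{i\alpha}+b_i^*|\le D^{-2/5}$. By (33) and (26), these neurons contribute $\prec D^{-2/3-2/5}\|q\|^2=D^{-16/15}\|q\|^2$ to $E$.
- For $i\in I$, (10) gives $\langle|q|,\chi_i\rangle\prec N_i(|q|)+D^{-1/2}\|q\|$. By (6), these neurons contribute $\prec D^{-6/5}\|q\|^2$.

This proves (32).

**Descent.** Expanding the square of (15),
$$\|f_{t+1}\|^2\le\|f_t\|^2-\eta\big(2-\eta\|\tilde J_t\|_{\rm op}^2\big)\|p_t\|_n^2+2\eta\|(\tilde J_t-J_t)^*f_t\|_n\|p_t\|_n.$$
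The last term is $o(\|p_t\|_n^2)$, by (32) and the first half of (27). With (31), this proves the second half. The constant in (27) is determined by (23) and Lemma 9 alone, so the induction closes.

**End of the proof of Theorem 1.** By (27), the loss contracts by a factor $1-\kappa/D$ at each step after $T$. By (28), the weights converge. The bounds behind (29)–(31) pass to the limit, which proves (b).

By (6), (10), (24) and (29),
$$\rho_\infty=\mathrm{Av}_i\Phi(b_{i,\infty})+o(1)=\Phi(B^\circ)+O(\delta')+o(1).$$
For small $\delta'$, (23) gives (c). Under (Z), $\delta'$ is arbitrary, so (25) gives (d). In the sub-critical case we get $\rho_\infty\to1/2$. ∎

## E The Trained Predictor

### E.1 Proof of Theorem 2

We extend sample space to all $2D$ inputs, keep the normalization $1/D$, and pad the residuals with zeros. Now $G$ denotes the joint Gram matrix. W.h.p. its norm is bounded and its off-diagonal entries are uniformly $o(1)$.

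Appendix B and (14) apply to the enlarged set with different constants. So does (12) at the common value $b^*$, by the union bound in Lemma 9. The proof of (30) used only these facts and the bounds on $b_i$ and $u_i$. Hence (30) holds for all $q\in\mathbb R^{2D}$.

**The kernel.** We first linearize (11), following El Karoui (2010). For $k\ge3$, the absolute off-diagonal row sums of $G^{\circ k}$ are at most $C\max_{\alpha\ne\gamma}|G_{\alpha\gamma}|=o(1)$.

For $k=2$, let $\Delta$ have zero diagonal and off-diagonal entries $G_{\alpha\gamma}^2-1/d$. For distinct indices,
$$\mathbb E[\Delta_{12}\Delta_{23}\mid x_1,x_3]=\frac2{d(d+2)}\Delta_{13}.$$
So each cycle with four distinct indices contributes $O(d^{-6})$ to $\mathbb E\operatorname{Tr}\Delta^4$. Each of the other $O(D^3)$ cycles contributes $O(d^{-4})$ by Hölder's inequality. Thus $\mathbb E\operatorname{Tr}\Delta^4=O(1/d)$, and w.h.p. $G^{\circ2}=I+\mathbf 1\mathbf 1^T/d+o(1)$ in operator norm.

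Write $m,\Phi$ for the values at $b^*$, and put $\lambda=\Lambda(\rho_\infty)$. Since $\rho_\infty=\Phi+o(1)$, definition (4) gives $\sum_{k\ge2}\mu_k^2=\lambda\Phi^2+o(1)$. Combining (11) with (12) and polarizing,
$$\mathrm{Av}_i(S_*p)_i(S_*q)_i=m^2\bar p\bar q+\frac{\Phi^2}D\langle p,(G+\lambda)q\rangle+o([p][q]).\tag{34}$$

**The output weights.** Because $n\le D^{2-1/K}$, Lemma 9 gives $\|f_T\|\le Cn^{-1/2}$ and $\|a_T\|_n=o(\sqrt{D/n})$. Let $\xi=-\eta\sum_{t\ge T}f_t$, which is supported on the training set. Since $a_\infty=a_T-\eta\sum_{t\ge T}S_tf_t$, equations (28) and (30) give
$$[\xi]\le C\sqrt{D/n},\qquad\|a_\infty-S_*\xi\|_n=o(\sqrt{D/n}).$$

Take any $q\in\mathbb R^{2D}$ with $\bar q=0$ and $\|q\|=1$, so that $[q]=D^{-1/2}$. By (30) and (34),
$$\frac\beta{\sqrt n}\langle q,z_\infty\rangle=\mathrm{Av}_i\,a_{i,\infty}(S_\infty q)_i=\frac{\Phi^2}D\langle q,(G+\lambda)\xi\rangle+o(n^{-1/2}).$$
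Put $\xi'=\sqrt n\,\Phi^2\xi/(\beta D)$. Then $\|\xi'\|\le C$ and $|\bar\xi'|\le CD^{-1/2}$. Since $q$ was arbitrary, there is a number $\mu$ with
$$\|z_\infty-\mu\mathbf 1-(G+\lambda)\xi'\|=o(1).\tag{35}$$
Subtracting the mean of $\xi'$ from its training coordinates changes it by $o(1)$. We may therefore assume $\sum_\alpha\xi'_\alpha=0$.

**Identification with ridge regression.** Let $k=\sum_\alpha\xi'_\alpha x_\alpha$, and define training labels $y'_\alpha=\mu+k\cdot x_\alpha+\lambda\xi'_\alpha$. Together with $\sum\xi'_\alpha=0$, these are the optimality conditions for ridge regression. So $(\mu,k)$ is exactly the ridge solution for the labels $y'$.

On the training set $z_\infty=y$, so (35) gives $\|y'-y\|=o(1)$. On the test set $\xi'=0$, so (35) says that $z_\infty(x)=\mu+k\cdot x$ up to $o(1)$ in mean square.

Finally, the ridge predictions are a bounded linear function of the labels. Indeed, comparison with the zero predictor gives $\lambda|\hat k|^2\le D\|y\|^2$. So $\hat k\cdot x$ has norm at most $C\|y\|$ over all $2D$ inputs, and hence $|\hat\mu|\le C\|y\|$. Replacing $y'$ by $y$ therefore changes the predictions by $o(1)$. ∎

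### E.2 Proof of Corollary 3

W.h.p. $\|y\|$ is bounded and $\bar y=\mu_*+o(1)$, so Theorems 1 and 2 apply. We recall the standard computation of the ridge error (Dobriban and Wager, 2018), with $G$ again the training Gram matrix.

The fitted intercept is $\hat\mu=\mathbf 1^T(G+\lambda)^{-1}y/\mathbf 1^T(G+\lambda)^{-1}\mathbf 1$. Given the inputs, it has mean $\mu_*$ and variance $O(1/D)$. We may therefore replace it by $\mu_*$, at a cost of $o(1)$ in the predictions.

With $W=\sum_{\alpha\le D}x_\alpha x_\alpha^T$, the error $\hat k-k_*$ is then a centered Gaussian with covariance $(\lambda^2r^2+s^2W)(W+\lambda)^{-2}$. Let $\nu$ be the limiting Marchenko–Pastur law of $W$. By Chebyshev's inequality, the test error converges in probability to
$$\mathcal R(\lambda)=\int\frac{\lambda^2r^2+s^2\tau}{(\tau+\lambda)^2}\,d\nu(\tau),\qquad\mathcal R'(\lambda)=(\lambda r^2-s^2)\int\frac{2\tau\,d\nu(\tau)}{(\tau+\lambda)^3}.$$
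The convergence is locally uniform in $\lambda>0$, since the predictions are locally Lipschitz in $\lambda$.

Thus $\mathcal R$ decreases strictly up to $\lambda_*=s^2/r^2$ and increases strictly after it. At $\lambda_*$ the estimator is the posterior mean, so $\mathcal R(\lambda_*)$ is the Bayes error. Theorem 2 gives $\mathcal E_{\rm lazy}=\mathcal R(1-2/\pi)$.

For fixed $c>2$, Theorem 1(c) gives $\Lambda(\rho_\infty)>\Lambda(\Phi(b_c))>1-2/\pi$. This proves (b).

For (a), let $B_*<0$ solve $\Lambda(\Phi(B_*))=\lambda_*$, and put $\hat A_0=-\beta\mu_*\sqrt{2\pi/n}$. By Lemma 5 there is $c_1>2$ with $\mathcal B(c_1,\hat A_0,0)>B_*$ for all large $n$. Choose $c_2>c_1$ with $b_{c_2}<B_*$, so that $\mathcal B(c_2,\hat A_0,0)<B_*$ by Lemma 4. By continuity, some $c_D\in[c_1,c_2]$ has $\mathcal B(c_D,\hat A_0,0)=B_*$. The same argument reaches any negative bias, which gives the last row of Table 1.

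For this learning rate, Theorem 1(d) gives $\Lambda(\rho_\infty)\to\lambda_*$. Theorem 2 then gives $\mathcal E\to\mathcal R(\lambda_*)<\mathcal E_{\rm lazy}$. ∎
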